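# The Price of Sparse Iterates in Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual averaging is valued for its sparse iterates, and primal-dual averaging attains the optimal individual rate $O(1/t)$ on non-smooth strongly convex problems. We show that no first-order method has both properties, and we determine the trade-off. Suppose the minimizer has $k$ nonzero coordinates and every iterate may have $s\ge5k$. For fixed $k$ and $s$, the optimal dimension-free error after $t$ stochastic subgradients is $\Theta(t^{-1/(k+1)})$. For $k\ge\ln t$, it is $\Theta(1/t+k/s)$, and primal-dual averaging with one added step attains it. If only the output must be sparse, the latter rate becomes $\Theta(1/t+\sqrt{k/(st)})$. In both models, the rate $1/t$ then requires order $kt$ nonzeros. For general convex objectives and unrestricted queries, the optimal rate for competing with the best $k$-sparse point is $\Theta(t^{-1/(2k+2)})$ at fixed $k$ and $s$.

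## Introduction

Averaging and sparsity work against each other in stochastic optimization. Averaging removes the logarithmic loss in the last iterate of stochastic gradient descent (Harvey et al. 2019), but an average of sparse vectors is usually dense. This is a main reason to study *individual convergence*, the convergence of the iterates themselves. It matters most for dual averaging (DA) (Nesterov 2009), whose regularized version (RDA) was designed to produce sparse iterates (Xiao 2010).

Tao et al. (2021) proved that primal-dual averaging for strongly convex functions (SC-PDA) has the optimal individual rate $O(1/t)$. However, its iterate is itself an average, so the sparsity problem remains. If the minimizer is sparse, can some method converge at the optimal rate with sparse iterates? If not, what is the best possible rate?

We answer these questions for arbitrary randomized first-order methods. Our contributions are as follows.

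- We present *sparse primal-dual averaging* (SPDA), which has error $O(1/t+k/s)$ with $s$-sparse iterates. A randomized version has error $O(t^{-1/(k+1)})$ for fixed $s$.
- We prove matching lower bounds. They hold even when the minimizer is exactly $k$-sparse and computation is unlimited.
- We show that dense queries followed by sparsification cannot restore the rate $1/t$. We also obtain the exact exponent for general convex objectives.

Table 1 lists the resulting rates. None hides a logarithmic factor.

| Objective | Required to be $s$-sparse | $k\ge\ln t$ | $k,s$ fixed |
|---|---|---|---|
| Strongly convex, $k$-sparse minimizer | nothing (known) | $1/t$ | $1/t$ |
| Strongly convex, $k$-sparse minimizer | all iterates | $1/t+k/s$ | $t^{-1/(k+1)}$ |
| Strongly convex, $k$-sparse minimizer | output | $1/t+\sqrt{k/(st)}$ | $t^{-1/2-\Theta(1/k)}$ |
| Convex, $k$-sparse comparator | output, or all iterates | $1/\sqrt t+\sqrt{k/s}$ | $t^{-1/(2k+2)}$ |

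*Table 1: Minimax errors for $s\ge5k$. The constants for $k\ge\ln t$ are universal.*

## Preliminaries and Notations

We consider
$$\min_{w\in Q}f(w),\tag{1}$$
where $Q\subset\mathbb R^d$ is compact and convex. We assume that $Q$ is closed under setting coordinates to zero, as are $\ell_p$ balls and boxes containing the origin. Let $w_*$ be a minimizer and $P$ the Euclidean projection onto $Q$.

A vector is *$s$-sparse* if it has at most $s$ nonzero coordinates. For an index set $F$, the vector $w_F$ agrees with $w$ on $F$ and vanishes elsewhere, and $\mathbf 1_F$ is the indicator of $F$. Norms are Euclidean unless marked otherwise. The letters $c,C$ denote positive universal constants.

**Assumption 1.** A query at $w\in Q$ returns a fresh random vector $\hat g$ with $\|\hat g\|\le M$. Its mean $\nabla f(w)$ is a subgradient of $f$ at $w$.

**Assumption 2.** For some $\mu>0$ and all $u,w\in Q$,
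$$f(u)\ge f(w)+\langle\nabla f(w),u-w\rangle+\frac\mu2\|u-w\|^2 .$$

A method knows $Q,M,\mu,k,s,t$. It makes at most $t$ adaptive, possibly random, queries and returns $\hat w\in Q$.

**Definition 1.** A method has *$s$-sparse output* if $\hat w$ is always $s$-sparse. It has *$s$-sparse iterates* if all its queries are $s$-sparse as well.

**Definition 2.** For these two classes of methods, $\epsilon_{\rm out}$ and $\epsilon_{\rm it}$ respectively denote
$$\sup_{d,Q}\ \inf_{\text{method}}\ \sup_{f,\text{ oracle}}\ \mathbb E[f(\hat w)-f(w_*)].$$
The last supremum is over instances that satisfy Assumptions 1 and 2 and have a $k$-sparse minimizer.

Our upper and lower bounds use
$$U=\frac1t+\Big(\frac ks\Big)^{\frac k{k+1}}t^{-\frac1{k+1}},\qquad L=\frac1t+\frac{k}{\Lambda^2s}\,t^{-\frac1{k+1}},\qquad \Lambda=\min\Big\{k,\ 2+\frac{2\ln t}k\Big\}.\tag{2}$$
For fixed $k$ and $s$, both $U$ and $L$ have order $t^{-1/(k+1)}$. For $k\ge\ln t$, both are within universal factors of $1/t+k/s$.

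## Related Work

Primal-dual averaging is due to Nesterov and Shikhman (2015). With $a_\tau=\tau$ and $A_t=\sum_{\tau=1}^ta_\tau$, the strongly convex version of Tao et al. (2021) is
$$w_t^+=P\Big[\frac1{A_t}\sum_{\tau=1}^ta_\tau\Big(w_\tau-\frac{\hat g_\tau}\mu\Big)\Big],\qquad w_{t+1}=\frac{A_tw_t+a_{t+1}w_t^+}{A_{t+1}}.\tag{3}$$
Its individual rate is $O(M^2/(\mu t))$, as also obtained by Cutkosky (2019). Already in dimension one, the minimax error is at least $cM^2/(\mu t)$. For convex functions on $[-R,R]$, it is at least $cMR/\sqrt t$ (Nemirovsky and Yudin 1983; Agarwal et al. 2012). We use these two classical bounds below.

Optimal RDA returns the result of a proximal step in order to promote sparsity (Chen, Lin and Peña 2012), but this does not bound the number of nonzeros. Lee and Wright (2012) prove support identification for RDA under smoothness and nondegeneracy conditions. Multistage methods estimate a sparse minimizer well in norm (Agarwal, Negahban and Wainwright 2012; Juditsky, Kulunchakov and Tsyntseus 2023). For non-smooth $f$, however, thresholding an estimate at distance $t^{-1/2}$ guarantees only an error of order $t^{-1/2}$.

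Shalev-Shwartz, Srebro and Zhang (2010) study the general trade-off between accuracy and sparsity. For smooth objectives with restricted condition number $\kappa$, sparsity $O(\kappa^2k)$ suffices (Jain, Tewari and Kar 2014), and even $O(\kappa k)$ does (Axiotis and Sviridenko 2021). Combined with smoothing, the last result already suggests the error level $k/s$.

Hardness results for sparse regression rest on complexity assumptions (Foster, Karloff and Thaler 2015). Garber (2026) proves lower bounds on the number of calls to a sparse-projection oracle. Our bounds count subgradients and do not restrict how sparse points are produced. To our knowledge, the minimax rates in the last three rows of Table 1 are new.

## Proposed Sparse Primal-dual Averaging Algorithms

This section gives two algorithms and a matching lower bound. All theorems and Lemma 1 are proved in the supplementary material.

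### SPDA and Individual Convergence

SPDA ignores a coordinate until its squared partial derivatives have accumulated beyond a threshold. The gradient bound limits how many coordinates can pass. Strong convexity absorbs the error caused by the others.

**Algorithm 1: SPDA**

*Input:* $w_1\in Q$ (by default $0$), and thresholds $\theta_{t,i}\ge0$ that are nondecreasing in $t$.

Set $F_0=\operatorname{supp}(w_1)$ and $v_0=0$. For $t=1,2,\dots$:

1. Query $\hat g_t$ at $w_t$, and set $v_{t,i}=v_{t-1,i}+a_t\hat g_{t,i}^2$.
2. Admit coordinates: $F_t=F_{t-1}\cup\{i:v_{t,i}>\theta_{t,i}\}$. Set $\tilde g_t=(\hat g_t)_{F_t}$.
3. Set $w_t^+=P\big[A_t^{-1}\sum_{\tau\le t}a_\tau(w_\tau-2\tilde g_\tau/\mu)\big]$.
4. Set $w_{t+1}=(A_tw_t+a_{t+1}w_t^+)/A_{t+1}$.

**Theorem 1.** The iterate $w_t$ is supported on $F_{t-1}$. For every $u\in Q$, with $S=\operatorname{supp}(u)\setminus F_0$,
$$\mathbb E f(w_t)-f(u)\le\frac{8M^2}{\mu(t+1)}+\frac1{\mu A_t}\sum_{i\in S}\theta_{t,i}.$$
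If $\theta_{t,i}=\theta_t>0$ for all $i$, then always $|F_t\setminus F_0|\le M^2\sum_{\tau\le t}a_\tau/\theta_\tau$.

Substituting two choices of thresholds gives the following.

**Corollary 1.** Let $w_1=0$, and let $u\in Q$ be $k$-sparse.

(1) Let $\theta_t=M^2t^{2-\beta}/k$ with $0<\beta\le1$. At every time $t$, the iterate $w_t$ has at most $kt^\beta/\beta$ nonzeros, and
$$\mathbb Ef(w_t)-f(u)\le\frac{10M^2}{\mu t^\beta}.$$

(2) Fix $t$ and use the constant threshold $M^2A_t/s$. Then $w_1,\dots,w_t$ are $s$-sparse, and
$$\mathbb Ef(w_t)-f(u)\le\frac{M^2}\mu\Big(\frac8t+\frac ks\Big).$$

**Remark 1.** An iteration costs $O(d)$ operations and one projection, as in (3). Corollary 1 does not assume a sparse minimizer.

### Randomized SPDA and Fixed Sparsity

For fixed $s$, the bound in Corollary 1(2) does not tend to zero. We therefore draw the thresholds at random. With probability of order $\delta^k$, all $k$ relevant thresholds are smaller than usual by a factor $\delta$. We repeat the run and select a good result by a tournament.

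**Algorithm 2: Randomized SPDA**

Set $B=\frac12\big(kt/(162s)\big)^{1/(k+1)}$. If $B<1$, run SPDA with threshold $M^2A_t/s$ and return $w_t$. Otherwise, set $T=\lceil Bs/k\rceil$, and let $N$ be the least power of two with $N\ge3(2B)^k$.

1. Run SPDA with threshold $2M^2A_T/s$, and keep $w_T$ as a candidate.
2. Make $N-1$ further independent runs. In each, draw time-constant thresholds independently from the exponential law with mean $\bar\theta=16M^2A_T/s$. If more than $s/2$ coordinates are admitted, stop and keep $w_1$. Otherwise keep $w_T$.
3. Play a knockout tournament on the $N$ candidates. To compare $x,x'$ in round $r=1,2,\dots$, average $\langle\hat g,x'-x\rangle$ over $r^3T$ independent uniform queries on the segment $[x,x']$. Keep $x$ if the average is positive, and $x'$ otherwise. Return the final winner.

Thresholded and random feature admission have been used to save memory (McMahan et al. 2013). Tournaments with increasing precision go back to Feige et al. (1994). Estimating a function difference at a random point of a segment appears in Zhang et al. (2020).

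**Theorem 2.** Let $s\ge4k$. Algorithm 2 makes at most $t$ queries. Its queries and output have at most $s$ nonzeros outside $F_0$. For every $u\in Q$ with at most $k$ nonzeros outside $F_0$,
$$\mathbb Ef(\hat w)-f(w_*)\le10\,[f(u)-f(w_*)]+C\frac{M^2}\mu U.$$

**Remark 2.** Theorems 1 and 2 only need $Q$ to be closed under zeroing coordinates outside $F_0$.

### Optimality of the Rates

The lower bounds plant a random support that is invisible until a query contains nearly all of it. Planted sets are a classical device in submodular optimization (Nemhauser and Wolsey 1978). Here they must be built into a convex function and combined with noise. Set
$$B=\lceil64t^{1/(k+1)}\rceil,\qquad n=Bs,\qquad\alpha=n^{-1/2},\qquad j=\lceil k/\Lambda\rceil.\tag{4}$$
We say that an index set $I$ *covers* $S$ if $|S\setminus I|<j$.

**Lemma 1.** Let $s\ge k$, and let $f_S$ be convex functions on $\mathbb R^n$ indexed by the $k$-subsets of $[n]$. Suppose each allowed query $x$ determines a vector $g_0(x)$ and sets $I(x),W(x)$ of sizes at most $s$ and $2s$, all independent of $S$. Suppose $f_S$ has a subgradient $g_0(x)+e_S(x)$ such that:

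- $e_S(x)$ has at most $2j$ nonzero entries, all equal to $\pm\alpha$ and located in $W(x)$;
- $e_S(x)=0$ unless $I(x)$ covers $S$.

Then there are unbiased oracles with $\|\hat g\|\le\|g_0(x)\|+1$ and the following property. For every $t$-query method with $s$-sparse output, there is an $S$ such that $\operatorname{supp}(\hat w)$ fails to cover $S$ with probability at least $1/2$.

**Theorem 3.** For all $s\ge4k$ and $t\ge1$,
$$c\frac{M^2}\mu L\le\epsilon_{\rm it}\le C\frac{M^2}\mu U.$$

**Corollary 2.** In units of $M^2/\mu$, we have $\epsilon_{\rm it}=\Theta(t^{-1/(k+1)})$ for fixed $k$ and $s\ge4k$. For $k\ge\ln t$, we have $\epsilon_{\rm it}=\Theta(1/t+k/s)$.

**Remark 3.** An error of $O(M^2/(\mu t))$ requires iterates with $\Omega(kt^{k/(k+1)}/\Lambda^2)$ nonzeros. Even a minimizer with one nonzero coordinate can force $\Omega(\sqrt t)$ of them. For $k\ge\ln t$, the hard instances have dimension $O(s)$.

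## Extension to Unrestricted Queries

One may instead run a dense method and sparsify at the end. This helps, but when $k\ge\ln t$ it does not reduce the order of sparsity needed for the rate $1/t$.

**Theorem 4.** For all $s\ge5k$ and $t\ge1$,
$$c\frac{M^2}\mu\Big(\frac1t+\sqrt{\frac k{st}}\;t^{-\frac4{k+1}}\Big)\le\epsilon_{\rm out}\le C\frac{M^2}\mu\sqrt{\frac Ut}.$$
In particular, $\epsilon_{\rm out}=\Theta\big(\frac{M^2}\mu(\frac1t+\sqrt{k/(st)})\big)$ for $k\ge\ln t$.

**Remark 4.** For $k\ge\ln t$ and $s=O(k)$, the optimal error has order $t^{-1/2}$. Thus no sparsification rule preserves the fast strongly convex rate, although the minimizer itself is sparse.

Finally, we drop both strong convexity and sparsity of the minimizer. Suppose $f$ is convex, Assumption 1 holds, and $Q$ lies in the ball of radius $R$ about the origin. For methods with $s$-sparse output, let $\epsilon_{\rm cvx}$ be the minimax value of
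$$\mathbb Ef(\hat w)-\min\{f(u):u\in Q\text{ is }k\text{-sparse}\}.$$

**Theorem 5.** For all $s\ge4k$ and $t\ge1$,
$$cMR\sqrt L\le\epsilon_{\rm cvx}\le CMR\sqrt U.$$
The upper bound is attained with $s$-sparse iterates.

## Conclusion

Optimal individual convergence and bounded sparsity are incompatible for non-smooth strongly convex problems in high dimension. At fixed sparsity the best rate is $t^{-1/(k+1)}$. When $k\ge\ln t$, one admission step added to primal-dual averaging gives the optimal trade-off for every $s\ge4k$.

Two gaps remain. The bounds $U$ and $L$ can differ by the factor $\Lambda^2(s/k)^{1/(k+1)}$, which is polynomial in $t$ when $k$ is fixed and $s$ grows polynomially. Also, for fixed $k$ and $s$, we locate the exponent of $\epsilon_{\rm out}$ only between $\frac12+\frac1{2k+2}$ and $\min\{1,\frac12+\frac4{k+1}\}$.

## Supplementary Material

The lower bounds are constructed on the unit ball, with a constant gradient bound $M_0$. In the strongly convex case we take $\mu=1$, and general parameters follow by passing to $\frac{M^2}{M_0^2\mu}f(M_0\mu w/M)$. In the convex case we pass to $\frac{MR}{M_0}f(w/R)$. Ties between coordinates are broken by index.

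### Proof of Theorem 1

If a vector is supported on $F\supseteq F_0$, so is its projection. Indeed, zeroing the other coordinates of the projection keeps it feasible and does not increase the distance. By induction, $w_t^+$ and $w_{t+1}$ are supported on $F_t$.

Put $w_0^+=w_0=w_1$ and $A_0=\phi_0=0$. Define
$$q_\tau(w)=\langle\tilde g_\tau,w-w_\tau\rangle+\frac\mu4\|w-w_\tau\|^2,\qquad\phi_t=\min_{w\in Q}\sum_{\tau\le t}a_\tau q_\tau(w).$$
The minimum is attained at $w_t^+$. For $\tau\ge2$, strong convexity of the sum gives
$$\begin{aligned}\phi_\tau-\phi_{\tau-1}&\ge\frac{\mu A_{\tau-1}}4\|w_\tau^+-w_{\tau-1}^+\|^2+a_\tau\langle\tilde g_\tau,w_\tau^+-w_\tau\rangle\\&\ge a_\tau\langle\hat g_\tau,w_{\tau-1}^+-w_\tau\rangle-\frac{4M^2}\mu.\end{aligned}\tag{5}$$
The second line uses Young's inequality, $a_\tau^2/A_{\tau-1}\le4$, and the fact that $w_{\tau-1}^+-w_\tau$ is supported on $F_\tau$. The final bound also holds for $\tau=1$, since $\phi_1\ge-M^2/\mu$.

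Outside $F_\tau$, the vector $u-w_\tau$ is supported on $S$. Young's inequality therefore gives
$$q_\tau(u)\le\langle\hat g_\tau,u-w_\tau\rangle+\frac\mu2\|u-w_\tau\|^2+\frac1\mu\sum_{i\in S\setminus F_\tau}\hat g_{\tau,i}^2.\tag{6}$$
The admission rule implies $\sum_{\tau\le t:\,i\notin F_\tau}a_\tau\hat g_{\tau,i}^2\le\theta_{t,i}$.

Write $\xi_\tau=\hat g_\tau-\nabla f(w_\tau)$. Step 4 gives $a_\tau(w_\tau-w_{\tau-1}^+)=A_{\tau-1}(w_{\tau-1}-w_\tau)$. Hence Assumption 2 yields
$$a_\tau\Big[\langle\nabla f(w_\tau),u-w_{\tau-1}^+\rangle+\frac\mu2\|u-w_\tau\|^2\Big]\le a_\tau f(u)+A_{\tau-1}f(w_{\tau-1})-A_\tau f(w_\tau).$$
Combine this with (5), (6) and $\phi_t\le\sum_\tau a_\tau q_\tau(u)$. Telescoping gives
$$A_t[f(w_t)-f(u)]\le\frac{4tM^2}\mu+\frac1\mu\sum_{i\in S}\theta_{t,i}+Z_t,\qquad Z_t=\sum_{\tau\le t}a_\tau\langle\xi_\tau,u-w_{\tau-1}^+\rangle.\tag{7}$$
Since $Z_t$ is a martingale with mean zero, the error bound follows.

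With common thresholds, a coordinate admitted at time $r\le t$ satisfies
$$1<\frac{v_{r,i}}{\theta_r}\le\sum_{\tau\le t}\frac{a_\tau\hat g_{\tau,i}^2}{\theta_\tau}.$$
Summing over the admitted coordinates proves the sparsity bound. ∎

### Proof of Theorem 2

The definition of $B$ gives
$$\frac k{Bs}\le26\Big(\frac ks\Big)^{k/(k+1)}t^{-1/(k+1)}.\tag{8}$$
If $B<1$, the claim follows from Theorem 1 and (8). Assume $B\ge1$.

Since $\sum_{r\ge1}r^32^{-r}=26$, the number of queries is at most
$$27NT\le27\cdot6(2B)^k\cdot\frac{2Bs}k=t.$$
Every run queries and returns points with at most $s/2$ nonzeros outside $F_0$. Tournament queries therefore have at most $s$.

Write $e(w)=f(w)-f(w_*)$ and $\Delta=e(u)$. Let $S=\operatorname{supp}(u)\setminus F_0$.

*The best candidate.* Consider one random run, continued without the stopping rule. Fix $\delta\in(0,1]$. With probability at least $(\delta/2)^k$, all thresholds in $S$ are at most $\delta\bar\theta$. Condition on any such values. By Theorem 1 and Markov's inequality, with probability at least $3/4$,
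$$e(w_T)\le4\Delta+\frac{M^2}\mu\Big(\frac{32}T+\frac{64\delta k}s\Big).\tag{9}$$

Let $i\notin S$ be a coordinate not yet admitted. The history, including $\hat g_\tau$, reveals about its threshold only that it is at least $v_{\tau-1,i}$. By memorylessness, $i$ is admitted at time $\tau$ with conditional probability at most $a_\tau\hat g_{\tau,i}^2/\bar\theta$. The expected number of admissions outside $S$ is thus at most $M^2A_T/\bar\theta=s/16$. Stopping requires more than $s/2-k\ge s/4$ of them, so it has probability at most $1/4$.

Each random run therefore returns a point satisfying (9) with probability at least $\frac12(\delta/2)^k$. Let $\delta_*$ be the least $\delta\ge0$ for which some random candidate satisfies (9). Since $N-1\ge2(2B)^k$,
$$\Pr(\delta_*>\delta)\le\exp(-(\delta B)^k)\qquad(0<\delta\le1).$$
Integration gives $\mathbb E\min\{\delta_*,1\}\le\Gamma(1+1/k)/B\le1/B$. Also $\Pr(\delta_*>1)\le1/B$.

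On the event $\delta_*>1$, we use the candidate from step 1. It is independent of this event and has expected error at most $\Delta+\frac{M^2}\mu(8/T+2k/s)$. The least candidate error $X$ consequently satisfies
$$\mathbb EX\le5\Delta+\frac{106M^2k}{\mu Bs}.\tag{10}$$

*The tournament.* On a segment, $f$ is convex and Lipschitz. The estimate in a match thus has mean $f(x')-f(x)$. In round $r$, its error $\eta$ satisfies, conditionally on the past,
$$\mathbb E\eta^2\le\frac{M^2\|x-x'\|^2}{r^3T}.$$
The worse point can win only if $|f(x')-f(x)|\le|\eta|$.

Put $p=\sqrt{e(x)}$ and $p'=\sqrt{e(x')}$, ignoring the trivial case $p=p'=0$. The winner satisfies
$$\sqrt{e(\text{winner})}\le\min\{p,p'\}+\frac{|\eta|}{p+p'}.$$
Strong convexity gives $\|x-x'\|\le\sqrt{2/\mu}\,(p+p')$. The last fraction therefore has second moment at most $2M^2/(\mu r^3T)$.

Follow the branch of the tournament that starts at the best candidate. Minkowski's inequality and $\sum_rr^{-3/2}<3$ give
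$$\sqrt{\mathbb Ee(\hat w)}\le\sqrt{\mathbb EX}+3\sqrt{\frac{2M^2}{\mu T}}.$$
Hence $\mathbb Ee(\hat w)\le10\Delta+248M^2k/(\mu Bs)$, and (8) finishes the proof. ∎

### Proof of Lemma 1

The oracle returns $g_0(x)+\zeta$. Outside $W(x)$, set $\zeta_i=0$. On $W(x)$, the $\zeta_i$ are independent, take the values $\pm(2s)^{-1/2}$, and have means $e_S(x)_i$. This is possible because $2s\alpha^2=2/B<1$, and it gives $\|\zeta\|\le1$.

Let $\mathbb P_S$ be the law of the transcript. Let $\mathbb P_0$ be its law when all signs are unbiased.

Choose $S$ uniformly. A fixed set of size at most $s$ covers $S$ only if it contains $k-j+1$ elements of $S$. A union bound shows that this has probability at most
$$\pi=2^kB^{-(k-j+1)}.\tag{11}$$
Either $j=1$, or $j-1<k/(2+2(\ln t)/k)$. In both cases,
$$j-1\le k/2,\qquad t^{(j-1)/(k+1)}\le e^{k/2}.$$
It follows that $\pi\le1/4$ and $B^{k-j+2}\ge64\cdot8^ke^{-k/2}t$.

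The KL divergence of a fair sign from a sign with mean $\beta$ is $-\frac12\ln(1-\beta^2)$. This is at most $\beta^2$ when $\beta^2\le1/2$. A query therefore contributes at most $4j/B$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_S)$, and contributes nothing unless $I(x)$ covers $S$.

Under $\mathbb P_0$, the queries are independent of $S$. The chain rule and $j\le2^k$ give
$$\mathbb E_S\,\mathrm{KL}(\mathbb P_0\|\mathbb P_S)\le\frac{4jt\pi}B\le\frac1{16}\Big(\frac{\sqrt e}2\Big)^k\le\frac1{16}.$$
By Pinsker's and Jensen's inequalities,
$$\mathbb E_S\,\mathbb P_S(\operatorname{supp}(\hat w)\text{ covers }S)\le\pi+\sqrt{1/32}<\frac12.$$
Some $S$ therefore has the required property. ∎

### Proof of Theorem 3

The upper bound is Theorem 2 with $w_1=0$ and $u=w_*$. The term $1/t$ in the lower bound is the classical one-dimensional bound.

For the other term, use the parameters (4) and define on $\mathbb R^n$
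$$\Phi_S(x)=\max_{J\subseteq[n]:\,|J\cap S|\ge j}\ -\alpha\langle\mathbf 1_J,x\rangle,\qquad f_S(x)=\Phi_S(x)+\frac12\|x\|^2.$$
Let $u=(\alpha j/k)\mathbf 1_S$, which lies in the unit ball. Averaging over the $j$-subsets of $S$ gives $\Phi_S(x)\ge-\langle u,x\rangle$, with equality at $x=u$. Thus the $k$-sparse vector $u$ is the minimizer, and
$$f_S(u)=-\frac12\|u\|^2=-\frac{j^2}{2nk}.$$

For an $s$-sparse query $x$, set
$$J(x)=\{i:x_i\le0\},\qquad g_0(x)=x-\alpha\mathbf 1_{J(x)},\qquad I(x)=W(x)=\operatorname{supp}(x).$$
If $|J(x)\cap S|\ge j$, then $J(x)$ attains the maximum in $\Phi_S$. This holds whenever $I(x)$ does not cover $S$. Otherwise, a maximizing set is obtained by adding the $j-|J(x)\cap S|$ smallest positive coordinates in $S$, all of which lie in $W(x)$. Lemma 1 therefore applies, with $\|\hat g\|\le3$.

If $\operatorname{supp}(\hat w)$ does not cover $S$, then $\hat w$ has $j$ zero coordinates in $S$. Taking these as $J$ shows that $f_S(\hat w)\ge0$. For some $S$, the expected error is thus at least
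$$\frac{j^2}{4nk}\ge\frac{k}{260\Lambda^2s}\,t^{-1/(k+1)}.\qquad∎$$

### An Auxiliary Function for Unrestricted Queries

For $1\le j\le|S|\le s$ and $n\ge2s$, define
$$\Psi_S(x)=\max_{|J|=n-s,\ |J\cap S|\ge j}\ -\alpha\langle\mathbf 1_J,x\rangle,\qquad\alpha=n^{-1/2}.$$
This function is convex and $1$-Lipschitz. From now on, $I(x)$ and $W(x)$ index the $s$ and $2s$ largest entries of $x$, and $J(x)=[n]\setminus I(x)$.

**Lemma 2.**

(1) $\Psi_S(b\mathbf 1_S)=-\alpha jb$ for $b\ge0$.

(2) If $x$ is $s$-sparse and its support does not cover $S$, then $\Psi_S(x)\ge0$.

(3) If $I(x)$ does not cover $S$, then $J(x)$ attains the maximum. Otherwise, some maximizing set differs from $J(x)$ in at most $2j$ indices, all in $W(x)$.

*Proof.* For (1), take $J$ with exactly $j$ elements of $S$. For (2), take $n-s$ zero coordinates, including $j$ from $S$.

For (3), note that $J(x)$ is optimal when the constraint on $|J\cap S|$ is dropped. This proves the first claim. Now suppose $q_0=|J(x)\cap S|<j$. Subject to $|J\cap S|=q$, an optimal set takes the $q$ smallest entries in $S$ and the $n-s-q$ smallest outside $S$. Its value is concave in $q$ and maximal at $q_0$. The best admissible choice is therefore $q=j$.

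This choice adds $j-q_0$ indices from $I(x)$ and removes the $j-q_0$ largest entries of $J(x)\setminus S$. The removed entries are among the $j$ largest of $J(x)$, so they lie in $W(x)$. ∎

### Proof of Theorem 4

**Upper bound.** As in multistage sparse recovery, we first locate the minimizer and threshold. Run SPDA with zero thresholds for $\lfloor t/2\rfloor$ queries, obtaining $x$. Let $x_0$ keep the $k$ entries of $x$ that are largest in absolute value. Since $w_*$ is $k$-sparse, $\|x_0-x\|\le\|w_*-x\|$. Theorem 1 and strong convexity then give
$$\mathbb E\rho^2\le\frac{CM^2}{\mu^2t},\qquad\rho=\|x_0-w_*\|.$$

Set $\lambda=\mu\sqrt{tU}$, and consider
$$f_\lambda(w)=f(w)+\frac\lambda2\|w-x_0\|^2\quad\text{on}\quad Q'=\{w\in Q:\|w-x_0\|\le M/\lambda\}.$$
This function is $\lambda$-strongly convex, with an oracle bounded by $2M$. Apply Algorithm 2 from $w_1=x_0$, with $\lceil t/2\rceil$ queries and sparsity budget $s-k\ge4k$. Remark 2 applies, and the output is $s$-sparse.

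If $w_*\in Q'$, take $u=w_*$. Otherwise take $u=x_0$, for which $f(x_0)-f(w_*)\le M\rho\le\lambda\rho^2$. In both cases,
$$f(w_*)\le\min_{Q'}f_\lambda\le f_\lambda(u)\le f(w_*)+\lambda\rho^2.$$
The reduced budgets change $U$ by a bounded factor. Theorem 2, applied conditionally on $x_0$, gives
$$\mathbb Ef(\hat w)-f(w_*)\le11\lambda\,\mathbb E\rho^2+\frac{CM^2U}\lambda\le\frac{CM^2}\mu\sqrt{\frac Ut}.$$

**Lower bound.** The term $1/t$ is classical, and it dominates when $k=1$. Let $k\ge2$. We use two blocks of variables. A linear term, concealed by noise, displaces the minimizer in the first block. A hidden coupling then forces it to be sparse in the second.

*The instance.* Replace the parameters (4) by
$$h=\lfloor k/2\rfloor,\quad j=\lceil h/2\rceil,\quad K=2h/j\le4,\quad B=\lceil e^{10}t^{2/(h+1)}\rceil,$$
$$m=2Bh,\quad n=Bs,\quad\alpha=n^{-1/2},\quad b=\frac1{5\sqrt{mt}}.$$
Choose independent uniform $h$-subsets $V\subset[m]$ and $S\subset[n]$. Let $\sigma_r$ denote the sum of the $r$ largest entries of a vector, with $\sigma_0=0$. It is convex and $\sqrt r$-Lipschitz. For $z=(y,x)\in\mathbb R^m\times\mathbb R^n$, define
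$$\begin{aligned}H(x)&=\max\{0,\ \alpha jb+\Psi_S(x)\},\\ D(z)&=Kb\Big[\sigma_{h-j}(y)+\frac j{2h}\sigma_{2h}(y)\Big]+b\,\sigma_h(-x),\\ \ell(z)&=Kb\langle\mathbf 1_V,y\rangle-b\langle\mathbf 1_S,x\rangle,\\ f(z)&=\frac12\|z\|^2-(K+1)b\langle\mathbf 1_V,y\rangle+H(x)+\max\{D(z),\ell(z)\}.\end{aligned}$$
The function $f$ is $1$-strongly convex.

Put $z_*=(b\mathbf 1_V,b\mathbf 1_S)$, a $k$-sparse point of the unit ball. Bounding the maximum below by $\ell$ gives
$$f(z)\ge\frac12\|z-z_*\|^2-\frac12\|z_*\|^2+H(x).$$
Equality holds at $z_*$, because $D(z_*)=\ell(z_*)=(K-1)b^2h$. Also $H(b\mathbf 1_S)=0$ by Lemma 2(1). Thus $z_*$ is the minimizer, and
$$f(z)-f(z_*)\ge H(x).\tag{12}$$

*The oracle.* Call $z$ *revealing* if the indices of the $2h$ largest entries of $y$ cover $V$, or if $I(x)$ covers $S$.

Suppose $z$ is not revealing. Then $j$ entries of $y$ indexed by $V$ are each at most $\sigma_{2h}(y)/(2h)$. The other $h-j$ sum to at most $\sigma_{h-j}(y)$. Together with $-\langle\mathbf 1_S,x\rangle\le\sigma_h(-x)$, this gives $\ell(z)\le D(z)$. By this inequality and Lemma 2(3), the function
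$$\tfrac12\|z\|^2+H+\max\{D,\ell\}$$
has a subgradient $g_0(z)$ given by a rule independent of $(V,S)$. At revealing points, choose any subgradient of this function.

The oracle returns the chosen subgradient plus $(\zeta,0)$. Here the $\zeta_i\in\{\pm m^{-1/2}\}$ are independent, and $\mathbb E\zeta=-(K+1)b\mathbf 1_V$. It is unbiased for $f$. Both $D$ and $\ell$ have Lipschitz constant at most $8b\sqrt h\le1$, so $\|\hat g\|\le4$ on the unit ball.

*The information bound.* Let $E$ be the event that some query is revealing, or that the support of the output's $x$-block covers $S$.

Let $\mathbb P'$ be the joint law of $(V,S)$ and the transcript when the oracle always returns $g_0(z)+(\zeta,0)$. This experiment agrees with the true one until a revealing query is made. The true probability of $E$ is therefore $\mathbb P'(E)$.

Let $\mathbb P_0$ be the corresponding law with unbiased signs. Under $\mathbb P_0$, the transcript is independent of $(V,S)$. The union bound used in (11), with $h-j+1\ge(h+1)/2$, gives
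$$\mathbb P_0(E)\le(2t+1)2^hB^{-(h+1)/2}\le e^{-4h}.$$
Under $\mathbb P'$, at most $th$ signs are biased. Each has squared mean $(K+1)^2b^2m\le1/t$. Bounding KL divergence by $\chi^2$ divergence gives $\mathrm{KL}(\mathbb P'\|\mathbb P_0)\le h$. Data processing on the event $E$ now yields
$$\mathbb P'(E)\le\frac{h+\ln2}{4h}<\frac12.$$

Outside $E$, Lemma 2(2) and (12) show that the error is at least $\alpha jb$. For some $(V,S)$, the expected error is therefore at least
$$\frac{\alpha jb}2\ge\frac1{20\sqrt2\,B}\sqrt{\frac h{st}}.$$
Since $h\ge k/3$ and $B\le Ct^{4/(k+1)}$, the lower bound follows. ∎

### Proof of Theorem 5

**Lower bound.** Use the parameters (4), and take $f_S=\Psi_S$ and $g_0(x)=-\alpha\mathbf 1_{J(x)}$. By Lemma 2(3), Lemma 1 applies to arbitrary queries, with $\|\hat g\|\le2$.

The $k$-sparse point $\mathbf 1_S/\sqrt k$ has value $-j/\sqrt{nk}$. For some $S$, the output has nonnegative value with probability at least $1/2$. On the remaining event the output could be better than this comparator, so we bound that gain separately.

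To do so, apply the construction with $2s$ in place of $s$, and with $B$ multiplied by $2^{16}$. The proof of Lemma 1 then gives $\pi\le2^{-10}$ and an average KL divergence of at most $2^{-28}$. For some $S$, the support of the output thus covers $S$ with probability less than $1/4$.

Let $x$ be any $s$-sparse point of the unit ball. Each $j$-subset of $S$ can be completed to a set $J$ of size $n-2s$ using only zero coordinates outside $S$, since there are at least $n-s-k\ge n-2s$ of them. Averaging over these subsets gives
$$\Psi_S(x)\ge-\frac{\alpha j}k\langle\mathbf 1_S,x\rangle\ge-\frac j{\sqrt{nk}}.$$
So no $s$-sparse output beats the comparator on this instance. By Lemma 2(2), the expected excess error is at least
$$\frac j{2\sqrt{nk}}\ge\frac c\Lambda\sqrt{\frac ks}\;t^{-1/(2k+2)}.$$
Together with the classical bound $c/\sqrt t$, this proves the lower bound.

**Upper bound.** Let $u$ be a best $k$-sparse point, and set $\lambda=(M/R)\sqrt{U/2}$. Since $U\le2$, the function $f_\lambda=f+\frac\lambda2\|\cdot\|^2$ has an oracle bounded by $2M$. Run Algorithm 2 on $f_\lambda$ from the origin. If its parameter $B$ is less than one, Corollary 1(2) and (8) give the claim.

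Otherwise, put $e(w)=\max\{0,f_\lambda(w)-f_\lambda(u)\}$. In (7), orthogonality of martingale increments gives
$$\frac{\mathbb E|Z_T|}{A_T}\le\frac{2MR}{A_T}\Big(\sum_{\tau\le T}a_\tau^2\Big)^{1/2}\le\frac{3MR}{\sqrt T}.$$
This also holds conditionally on the thresholds. The derivation of (10) therefore applies to this nonnegative error, with $(M,\mu,\Delta)$ replaced by $(2M,\lambda,3MR/\sqrt T)$.

In round $r$ of the tournament, the winner's error exceeds the smaller of the two errors by at most $|\eta|$. Here $\mathbb E|\eta|\le4MR/\sqrt{r^3T}$. Summing over the rounds and using (8), we obtain
$$\mathbb Ef(\hat w)-f(u)\le\frac{\lambda R^2}2+\frac{CMR}{\sqrt T}+\frac{CM^2U}\lambda\le CMR\sqrt U.\qquad∎$$
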